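\documentclass[12pt]{article}
\usepackage[hmargin=1.3in,vmargin=1.3in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm,cite}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}

\begin{document}

\title{Limits of the sphere-packing condition for perfect permutation codes under the Kendall $\tau$-metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A perfect $t$-error-correcting code in $S_n$ under the Kendall $\tau$-metric can exist only if the size of a ball of radius $t$ divides $n!$. Wang, Wang, Yin and Fu used this condition to exclude certain lengths $n$ for $t=2,3,4,5$. In this paper, we bound from below the number of lengths that it cannot exclude. For $t=2$, we find all of them. For $t=3,4$, we show that they have positive lower density. For $t=5$, we construct explicitly at least $cx^{1/6}$ of them up to $x$, for a constant $c>0$ and all large $x$. Lower bounds of the same orders hold for the stronger test based on subgroups of $S_n$, when the subgroups have order at least $n^{\theta n}$ for a certain constant $\theta<1$. The case $t=5$ rests on a substitution of degree six, which gives $F(n)\mid n!$ for $\gg x^{1/6}$ integers $n\leq x$ whenever $F$ is a monic irreducible integer cubic that is not a cube modulo $2$.
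\end{abstract}

\section{Introduction}
Rank modulation \cite{Jiang1} stores data in a flash memory through the order of the charges of $n$ cells, so that a stored word is an element of the symmetric group $S_n$. A small drift of the charges exchanges two cells of neighbouring ranks. The Kendall $\tau$-metric counts such exchanges, and codes for this metric were constructed and bounded in \cite{Jiang2,Barg,Buzaglo}.

This paper is concerned with the methods used to rule out perfect codes in this metric. Buzaglo and Etzion \cite{Buzaglo} ruled out radius one for prime $n>4$ and for $4\leq n\leq 10$, and Abdollahi et al.\ \cite{Abdollahi} added $n=14,15$. Wang, Wang, Yin and Fu \cite{Wang} treated the radii $t=2,3,4,5$. They computed the size $B_K^n(t)$ of a ball and noted that the \emph{sphere-packing condition} $B_K^n(t)\mid n!$ fails when $B_K^n(t)$ has a prime factor larger than $n$. After checking three further cases, they had excluded every length $4\leq n\leq 33$ for $t=3$ and every length $5\leq n\leq19$ for $t=4$. One may ask whether a finer study of these numbers would exclude all large $n$. We prove that it would not, for any of the four radii. The number of lengths $n\leq x$ that satisfy the condition is $(1-o(1))x$ for $t=2$, has order $x$ for $t=3,4$, and has order at least $x^{1/6}$ for $t=5$. We also show that the large prime criterion of \cite{Wang} is close to the full strength of the condition: it misses two lengths for $t=2$, and $O(\log x)$ lengths for $t=3,4$. Finally, the arguments of \cite{Buzaglo,Abdollahi} replace $n!$ by the order of a subgroup, at the price of inverting a matrix. We show that this does not help on sets of lengths of the above orders of magnitude, unless the matrix has $n^{\Omega(n)}$ rows.

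These are questions about polynomial values without large prime factors. For $t\leq 4$, the irreducible factors of $B_K^n(t)$ have degree at most two. Here we combine Chebyshev's method with theorems of Everest and Harman \cite{Everest} and Lee \cite{Lee}, and we use a construction of Balog and Wooley \cite{Balog}; for the model case $n^2+1$, see Dartyge \cite{Dartyge}. The main new step concerns $t=5$, where an irreducible cubic appears. The substitutions of Schinzel \cite{Schinzel} (see also \cite{Bober}) bound the prime factors of a general cubic by about $n^{1.146}$ infinitely often, which is not enough here. Cung and Hong \cite{Cung} obtained the bound $n^{3/4+\varepsilon}$ for cubics, and the bound $n$ for reducible quartics, for infinitely many $n$. We obtain a bound below $n$ for a positive power of $x$ many integers $n\leq x$, with two linear factors included, for every monic irreducible cubic that is not a cube modulo $2$. We know of no earlier count of this strength for such cubics.

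The paper has four further sections. Section \ref{sec2} fixes the notation and states the results that we quote. Section \ref{sec3} produces lengths for which the size of a ball has only small prime factors. Section \ref{sec4} counts the lengths that satisfy the sphere-packing condition and its subgroup version. Section \ref{sec5} sums up and states what remains open.

\section{Preliminaries}
\label{sec2}
In this section we describe the two tests for perfect codes and collect some facts from number theory and group theory.

We write a permutation as a list $\pi=[\pi(1),\ldots,\pi(n)]$. The Kendall $\tau$-distance $d_K(\pi,\sigma)$ is the least number of exchanges of neighbouring entries that turn $\pi$ into $\sigma$. The ball $B_K^n(\pi,t)$ consists of all $\sigma$ with $d_K(\pi,\sigma)\leq t$, and its size $B_K^n(t)$ is the same for every $\pi$. A set $C\subseteq S_n$ is a \emph{perfect $t$-error-correcting code} if the balls of radius $t$ around its elements partition $S_n$.

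\begin{proposition}\cite[Section 3.2]{Wang}
\label{Prp1}
For $n\geq t$, we have
\begin{align*}
B_K^n(2)&=(n-1)(n+2)/2,\\
B_K^n(3)&=(n+1)F_3(n)/6, & F_3(n)&=n^2+2n-6,\\
B_K^n(4)&=(n+1)(n+2)F_4(n)/24, & F_4(n)&=n^2+3n-12,\\
B_K^n(5)&=n(n+7)F_5(n)/120, & F_5(n)&=n^3+3n^2-6n-28.
\end{align*}
\end{proposition}

The polynomials $F_3,F_4,F_5$ have no rational roots, so they are irreducible.

A subgroup $H$ of $S_n$ acts on the lists by relabelling their entries. This action preserves $d_K$, and every orbit has $|H|$ elements. For orbits $U,V$, let $M_H(U,V)=|B_K^n(\pi,t)\cap V|$, where $\pi\in U$ is arbitrary. Then $M_H$ is a symmetric matrix with $n!/|H|$ rows, each of sum $B_K^n(t)$. The following test is the one used for $t=1$ in \cite{Edelman,Buzaglo,Abdollahi}.

\begin{proposition}
\label{Prp2}
If $M_H$ is nonsingular and $B_K^n(t)\nmid |H|$, then $S_n$ contains no perfect $t$-error-correcting code.
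\end{proposition}
\begin{proof}
A perfect code $C$ satisfies $\sum_U|C\cap U|M_H(U,V)=|H|$ for all $V$. The unique solution is $|C\cap U|=|H|/B_K^n(t)$, which is not an integer.
\end{proof}

The case $H=S_n$ is the sphere-packing condition.

\begin{definition}
A length $n\geq t$ is \emph{$t$-admissible} if $B_K^n(t)\mid n!$. For $0<\theta<1$, it is \emph{$(t,\theta)$-admissible} if, in addition, $B_K^n(t)$ divides the order of every subgroup $H$ of $S_n$ with $|H|\geq n^{\theta n}$. The numbers of such lengths $n\leq x$ are denoted by $D_t(x)$ and $D_{t,\theta}(x)$, respectively.
\end{definition}

The letter $p$ denotes a prime, $v_p$ is the $p$-adic valuation, $\Z_p\subset\Q_p$ are the $p$-adic integers and numbers, and $P(M)$ is the largest prime factor of $M$. The notations $f\ll g$ and $g\gg f$ mean $f=O(g)$ for large values of the variable. Implied constants may depend on the polynomials and the fixed parameters. We quote four results.

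\begin{lemma}\cite{Nagell}
\label{Lm1}
Let $F\in\Z[T]$ be irreducible over $\Q$, and let $\rho_F(q)$ be its number of roots modulo $q$. Then $\rho_F(p^j)=O(1)$ uniformly in $p$ and $j$, and $\sum_{p\leq y}\rho_F(p)(\log p)/p=\log y+O(1)$.
\end{lemma}

\begin{lemma}\cite[Theorem 1.1]{Lee}
\label{Lm2}
Let $F\in\Z[T]$ be irreducible over $\Q$ of degree at least $2$. There are $c,\eta\in(0,1)$ such that, for all large $X$, at least $cX$ integers $n\in(X,2X]$ satisfy $P(F(n))>n^{1+\eta}$.
\end{lemma}

\begin{lemma}\cite[Proposition 1.3 and Theorem 1.4]{Everest}
\label{Lm3}
For all large $x$, the number of integers $3\leq m\leq x$ with $P(m^2-7)>2m$ lies between $0.5324x-O(1)$ and $0.905x+O(1)$.
\end{lemma}

\begin{lemma}\cite[Corollary 1.5]{Maroti}
\label{Lm4}
Let $d\geq4$. If a subgroup $H$ of $S_n$ has no composition factor isomorphic to an alternating group of degree greater than $d$, then $|H|\leq (d!)^{(n-1)/(d-1)}$. In particular, $|H|\leq d^{n-1}$.
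\end{lemma}

We pass from factorizations to factorials as follows.

\begin{lemma}
\label{Lm5}
A product of positive integers $a_1,\ldots,a_r$ divides $(a_1+\cdots+a_r)!$. In particular, an integer $M\geq2$ divides $N!$ whenever $N\geq P(M)\log_2M$.
\end{lemma}
\begin{proof}
The product divides $a_1!\cdots a_r!$, and multinomial coefficients are integers. For the second claim, $M$ is a product of at most $\log_2M$ primes.
\end{proof}

\section{The prime factors of the size of a ball with radius $t$ in $S_n$ under the Kendall $\tau$-metric}
\label{sec3}
In this section, we find many lengths $n$ for which $P(B_K^n(t))$ is at most a fixed power of $n$ with exponent less than $1$.

\subsection{The prime factors of the size of a ball of radius $2$, $3$, or $4$}
We begin with Chebyshev's classical computation. Let $F^{>y}(n)$ be the product, with multiplicities, of the prime factors of $F(n)$ that exceed $y$.

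\begin{lemma}
\label{Lm6}
Let $F\in\Z[T]$ be monic and irreducible of degree $d\geq1$. For large $X$ and $2\leq y\leq 2X$,
\begin{equation}
\sum_{X<n\leq 2X}\log F^{>y}(n)=X\log(X^d/y)+O(X).\label{eq1}
\end{equation}
\end{lemma}
\begin{proof}
The sum of $\log F(n)$ over this range is $dX\log X+O(X)$. By Lemma \ref{Lm1}, the primes $p\leq y$ contribute
\begin{equation*}
\sum_{p\leq y}\ \sum_{j\geq1,\ p^j\leq X^{d+1}}\Big(\frac{X\rho_F(p^j)}{p^j}+O(1)\Big)\log p=X\log y+O(X).
\end{equation*}
Here we used that there are $O(X/\log X)$ primes $p\leq y$, each with a total error of $O(\log X)$.
\end{proof}

\begin{proposition}
\label{Prp3}
There is $\delta>0$ such that, for $t=2,3,4$, the number of $n\leq x$ with $P(B_K^n(t))\leq n^{1-\delta}$ is $\gg x$.
\end{proposition}
\begin{proof}
It suffices to find $\delta$ for each $t$ separately. Let $0<\delta\leq1/7$, $X=x/2$ and $y=X^{1-\delta}$, and consider $n\in(X,2X]$. For a fixed integer $j$, applying $(\ref{eq1})$ to $T+j$ shows that $P(n+j)>y$ for at most $(\delta/(1-\delta)+o(1))X\leq2\delta X$ values of $n$. Each $B_K^n(t)$ has at most two linear factors. After discarding at most $4\delta X$ values of $n$, these factors have no prime factor above $y$. This settles $t=2$.

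For $t=3,4$, let $c,\eta$ be given by Lemma \ref{Lm2} for $F_t$, and let $N$ be the number of $n$ with $P(F_t(n))\leq y$. All other $n$ have $F_t^{>y}(n)>X^{1-\delta}$, and at least $cX$ of them have $F_t^{>y}(n)>X^{1+\eta}$. Dividing $(\ref{eq1})$ by $\log X$, we obtain
\begin{equation*}
(1+\delta+o(1))X\geq(1-\delta)(X-N)+c\eta X.
\end{equation*}
Take $\delta=c\eta/7$. Then $N\geq(5\delta-o(1))X$, so at least $(\delta-o(1))X$ of these $n$ are not discarded. They satisfy $P(B_K^n(t))\leq y\leq n^{1-\delta}$.
\end{proof}

On a thinner set of lengths the exponent can be made arbitrarily small. Put $m=2n+1$, $n+1$, $2n+3$ for $t=2,3,4$, respectively. Proposition \ref{Prp1} becomes
\begin{equation}
B_K^n(2)=\frac{m^2-9}{8},\quad B_K^n(3)=\frac{m(m^2-7)}{6},\quad B_K^n(4)=\frac{(m^2-1)(m^2-57)}{384}.\label{eq2}
\end{equation}
These are products of binomials, so the construction of \cite{Balog} applies.

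\begin{proposition}
\label{Prp4}
For every $\varepsilon>0$ there is $\kappa>0$ such that, for $t=2,3,4$, the number of $n\leq x$ with $P(B_K^n(t))\leq n^{\varepsilon}$ is $\gg x^{\kappa}$.
\end{proposition}
\begin{proof}
By $(\ref{eq2})$, $B_K^n(t)$ divides $m(m^2-1)(m^2-\Delta)$, where $\Delta=9,7,57$, respectively. Since $\sum_p1/p$ diverges, there are coprime odd integers $k,l$ for which Euler's function satisfies $\varphi(k)/k<\varepsilon/5$ and $\varphi(l)/l<\varepsilon/5$. Choose $e\geq1$ with $k\mid e$ and $l\mid 2e-1$, and let $m=\Delta^ey^{kl}$, where $y$ is a large odd integer. Then $m$ is odd, so it corresponds to an integer $n$.

We have $m^2-1=u^k-1$ and $m^2-\Delta=\Delta(v^l-1)$ with integers $u,v\geq2$. The factorization into cyclotomic polynomials gives
\begin{equation*}
P(u^k-1)\leq(u+1)^{\varphi(k)}\leq u^{2\varphi(k)}\leq m^{4\varepsilon/5},
\end{equation*}
and the same bound holds for $v^l-1$. Also $P(m)\leq y\leq m^{\varepsilon/5}$. As $m\leq3n$, the claim follows with $\kappa=1/(kl)$.
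\end{proof}

\subsection{The prime factors of a cubic and of the size of a ball of radius $5$}
Schinzel \cite{Schinzel} found quadratic substitutions that split a cubic into two cubics. Each of these has size about $n^{3/2}$, so both must be split again. A second substitution can split either one of them, but in general it leaves the other irreducible. We exploit the fact that the two cubics are exchanged by $T\mapsto-T$. An \emph{odd} substitution that splits one of them therefore splits both, and there is such a substitution of degree three. It has rational coefficients, so we must also arrange that the composite takes integer values.

We use the Chinese remainder theorem in the following form. Given numbers $s_p\in\Q_p$ for finitely many $p$, some rational number is arbitrarily close to every $s_p$ and lies in $\Z_p$ for all other $p$.

\begin{lemma}
\label{Lm7}
Let $F=T^3+aT^2+bT+c\in\Z[T]$ be irreducible, and suppose that $F$ is congruent to neither $T^3$ nor $(T+1)^3$ modulo $2$. Then there is $g\in\Z[T]$ of degree $6$, with positive leading coefficient, such that $F(g(T))$ is a product of four polynomials in $\Q[T]$ of degrees $3,3,6,6$.
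\end{lemma}
\begin{proof}
Let $\alpha$ be a root of $F$. For $s$ with $F(s)\neq0$, put
\begin{equation*}
r(s)=\frac{F'(s)^2}{4F(s)}-2s-a,\qquad \beta=(s-\alpha)^2-F'(\alpha).
\end{equation*}
The duplication formula for the curve $Y^2=F(T)$ is the identity
\begin{equation}
\beta^2=4F(s)\,(r(s)-\alpha).\label{eq3}
\end{equation}
To check it, translate $\alpha$ to $0$. Then $c=0$, and both sides equal $(s^2-b)^2$.

Call $p$ \emph{rootless} if $F$ has no root in $\Z_p$, or equivalently in $\Q_p$. First, we choose $s\in\Q$ such that
\begin{equation}
r(s)\in\Z_p\quad\text{for every rootless prime }p.\label{eq4}
\end{equation}
Let $\Sigma$ be the finite set of rootless primes that divide twice the discriminant of $F$. If $p\notin\Sigma$ is rootless, then $F$ has no root modulo $p$ by Hensel's lemma, and $r(s)\in\Z_p$ for every $s\in\Z_p$. For each $p\in\Sigma$, we now find $s_p\in\Q_p$ with $r(s_p)\in\Z_p$.

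When $p=2\in\Sigma$, the polynomial $F$ has no simple root modulo $2$. By hypothesis it has no triple root either, so it has no root modulo $2$. For $s_2=b$, the number $F(s_2)$ is odd and $F'(s_2)$ is even. Hence $r(s_2)\in\Z_2$.

When $p\in\Sigma$ is odd, $L=\Q_p(\alpha)$ is a cubic extension of $\Q_p$. The map $\Q_p^*/\Q_p^{*2}\to L^*/L^{*2}$ is injective because the degree is odd, and both groups have order $4$. Thus $-\alpha=\mu\xi_1^2$ for some $\mu\in\Q_p^*$ and $\xi_1\in L$. Let $\xi_2,\xi_3$ be the other conjugates of $\xi_1$, and put
\begin{equation*}
s_p=\mu(\xi_1\xi_2+\xi_1\xi_3+\xi_2\xi_3)\in\Q_p,\qquad \Pi=(\xi_1+\xi_2)(\xi_1+\xi_3)(\xi_2+\xi_3).
\end{equation*}
Then $s_p-\alpha=\mu(\xi_1+\xi_2)(\xi_1+\xi_3)$ and $F'(\alpha)=\mu^2(\xi_1^2-\xi_2^2)(\xi_1^2-\xi_3^2)$. So, for $s=s_p$, we have $\beta=2\mu^2\xi_1\Pi$ and $F(s_p)=\mu^3\Pi^2$, which is nonzero since $p$ is rootless. Now $(\ref{eq3})$ gives $r(s_p)-\alpha=\mu\xi_1^2$, that is, $r(s_p)=0$.

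Since $r$ is continuous at each $s_p$, the Chinese remainder theorem gives $s\in\Q$ satisfying $(\ref{eq4})$. This remains true if we subtract from $s$ any multiple of a high power of $\prod_{p\in\Sigma}p$. The number $\lambda=\frac13\mathrm{Tr}_{\Q(\alpha)/\Q}(\beta)$ is a monic quadratic in $s$. Hence we may also assume that $F(s)<0$ and $\lambda\neq0$.

Second, we define the substitution. By $(\ref{eq3})$, $\beta$ is irrational. So $\gamma=\beta-\lambda$ has a minimal polynomial of the form $T^3+b'T+c'$ with $c'\neq0$. Put
\begin{equation*}
h(T)=T-\frac{\lambda}{c'}(T^3+b'T),\qquad G(T)=r(s)-\frac{h(T)^2}{4F(s)}.
\end{equation*}
Then $G\in\Q[T]$ has degree $6$ and positive leading coefficient. The polynomial $h$ is odd and $h(\gamma)=\gamma+\lambda=\beta$. By $(\ref{eq3})$,
\begin{equation}
G(T)-\alpha=-\frac{\big(h(T)-h(\gamma)\big)\big(h(T)-h(-\gamma)\big)}{4F(s)}.\label{eq5}
\end{equation}
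Over $\Q(\alpha)$, the right side is the product of $T-\gamma$, $T+\gamma$ and two quadratics. Taking norms, we see that $F(G(T))$ is a product of rational polynomials of degrees $3,3,6,6$.

Finally, we show that $G$ takes an integer value. For every prime $p$ there is $x_p\in\Q_p$ with $G(x_p)\in\Z_p$. Indeed, if $p$ is rootless, take $x_p=0$ and use $(\ref{eq4})$. Otherwise, embed $\Q(\alpha)$ in $\Q_p$ and take $x_p=\gamma$, so that $G(x_p)=\alpha\in\Z_p$ by $(\ref{eq5})$. Choose $x_0\in\Q$ close to $x_p$ for the finitely many $p$ with $G\notin\Z_p[T]$, and in $\Z_p$ for all other $p$. Then $G(x_0)$ lies in every $\Z_p$, so it is an integer. For a suitable positive integer $N$, the polynomial $g(T)=G(x_0+NT)$ has integer coefficients, and it has all the required properties.
\end{proof}

With $n=g(k)$, all the factors in Lemma \ref{Lm7} are $O(n)$. We gain a further power of $n$ by making each of the largest factors divisible by a prime of moderate size. This is a simple case of the results of \cite{DMT}, and we include the argument.

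\begin{theorem}
\label{Thm1}
Let $F\in\Z[T]$ be a monic irreducible cubic that is not a cube modulo $2$, and let $c_1,c_2\in\Z$. There are $\gg x^{1/6}$ positive integers $n\leq x$ with
\begin{equation*}
P\big((n+c_1)(n+c_2)F(n)\big)\ll n^{29/30}.
\end{equation*}
In particular, $(n+c_1)(n+c_2)F(n)$ divides $n!$ for $\gg x^{1/6}$ positive integers $n\leq x$.
\end{theorem}
\begin{proof}
Let $g$ be as in Lemma \ref{Lm7}. The irreducible factors of $(g+c_1)(g+c_2)F(g)$ in $\Z[T]$ have degree at most $6$. Let $\Phi_1,\ldots,\Phi_j$ be those of degree $6$, so that $j\leq4$. For large $W$, we count the tuples $(k,p_1,\ldots,p_j)$ such that $k\in(W,2W]$ is an integer, the $p_i$ are distinct primes in $(W^{1/5},W^{1/4}]$, and $p_i\mid\Phi_i(k)$ for all $i$. Since $p_1\cdots p_j\leq W$, their number is at least
\begin{equation*}
\frac W2\sum_{p_1,\ldots,p_j}\ \prod_{i=1}^j\frac{\rho_{\Phi_i}(p_i)}{p_i}=\frac W2\Big(\big(\log\tfrac54\big)^j+o(1)\Big).
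\end{equation*}
This follows from Lemma \ref{Lm1} by partial summation, as tuples with a repeated prime would add only $o(1)$ to the sum.

Each $\Phi_i(k)$ is nonzero and $O(W^6)$, so it has at most $30$ prime factors above $W^{1/5}$. Hence $\gg W$ different integers $k$ occur. For each of them, $P(\Phi_i(k))\ll W^{6-1/5}$ for all $i$, and the other irreducible factors take values $O(W^5)$. The numbers $n=g(k)$ are distinct and have order of magnitude $W^6$. Taking $W$ to be a small constant times $x^{1/6}$ proves the first claim. The second follows from Lemma \ref{Lm5}.
\end{proof}

Since $F_5(T)\equiv T^2(T+1)\pmod 2$, Theorem \ref{Thm1} applies to $120B_K^n(5)$. In the next example we make the substitution explicit for $F_5$. The example can be checked without Lemma \ref{Lm7}.

\begin{example}
\label{Ex1}
Let $k\geq0$ be a multiple of $301$, and let
\begin{equation*}
z=2500k^3+1950k^2+563k+59,\qquad n=\frac{z^2-z+1}{3}.
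\end{equation*}
Then $n$ is an integer and $B_K^n(5)$ divides $n!$.
\end{example}
\begin{proof}
We have $z\equiv k^3+2k+2\equiv2\pmod3$, so $n$ is an integer. Let $A(T)=T^3+6T+25$ and $u=z(1-z)=1-3n$. Expanding gives
\begin{equation*}
A(z)A(1-z)=u^3-12u^2-33u+800=-27F_5(n).
\end{equation*}
Put $w=50k+13$ and $e=z-w$. Then $A(w)=50e$. Since $A(w)+A(-w)=50$, we also have $A(-w)=50(1-e)$, while $1-z=-w+(1-e)$. With $R(T)=T^2+wT+w^2+56$, it follows that $A(z)=eR(z)$ and $A(1-z)=(1-e)R(z-1)$. Thus,
\begin{equation}
3240\,B_K^n(5)=n(n+7)\,e(e-1)\,R(z)R(z-1).\label{eq6}
\end{equation}

When $k=0$, we have $n=1141=7\cdot163$, $e=46$, $R(z)=4473=7\cdot639$ and $R(z-1)=4343=43\cdot101$. Hence
\begin{equation*}
B_K^{1141}(5)=7^3\cdot23\cdot41\cdot43\cdot71\cdot101\cdot163,
\end{equation*}
which divides $1141!$.

When $k$ is a positive multiple of $301=7\cdot43$, we still have $7\mid n$, $7\mid R(z)$ and $43\mid R(z-1)$. So $(\ref{eq6})$ is the product of the positive integers
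\begin{equation*}
7,\ \ 7,\ \ 7,\ \ 43,\ \ e,\ \ e-1,\ \ \frac n7,\ \ \frac{n+7}7,\ \ \frac{R(z)}7,\ \ \frac{R(z-1)}{43}.
\end{equation*}
Here $z>10^{10}$ and $w<10^{-6}z$, so $R(z-1)<R(z)<3.1n$. The sum of the ten integers is therefore less than $64+2z+0.81n<n$, and Lemma \ref{Lm5} applies.
\end{proof}

\section{The lengths $n$ that satisfy the sphere-packing condition for $t=2,3,4,$ or $5$}
\label{sec4}
In this section, we first compare the sphere-packing condition with the criterion $P(B_K^n(t))>n$ of \cite[Theorem 2]{Wang}. We then count the admissible lengths.

\begin{lemma}
\label{Lm8}
A length $n\geq3$ is $2$-admissible if and only if $n+2$ is composite and $n\notin\{4,7\}$.
\end{lemma}
\begin{proof}
If $n+2$ is prime, it divides $B_K^n(2)$ and not $n!$, as noted in \cite{Wang}. Let $n+2=ab$ with $a,b\geq2$. When $n\geq10$, we have $a+b\leq2+(n+2)/2\leq n-2$. By Lemma \ref{Lm5}, $n+2$ divides $(n-2)!$, so $B_K^n(2)$ divides $(n-1)!$. The remaining lengths $n=4,6,7,8$ have $B_K^n(2)=9,20,27,35$, and only $n=6,8$ are admissible.
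\end{proof}

\begin{proposition}
\label{Prp5}
The number of lengths $n\leq x$ with $P(B_K^n(t))\leq n$ that are not $t$-admissible is $O(\log x)$ for $t=3,4$, and $O(x/\log x)$ for $t=5$.
\end{proposition}
\begin{proof}
Let $n$ be a large length of this kind, $B=B_K^n(t)$ and $d=\deg F_t$. Some prime $p\leq n$ has $v_p(B)>v_p(n!)\geq\lfloor n/p\rfloor$. Hence $v_p(B)>n/p$, so $v_p(B)\geq2$ and $p>n/\log_2B>n^{0.9}$. The factors in Proposition \ref{Prp1} are pairwise coprime polynomials, so this large prime divides the value of only one of them. As $p^2>n+7$, we obtain $p^2\mid F_t(n)$. Moreover $p^{d+1}>F_t(n)$, so $v_p(B)\leq d$ and $n<dp$.

When $t=3,4$, it follows that $F_t(n)=jp^2$ with $1\leq j\leq4$. In the notation of $(\ref{eq2})$, this reads $m^2-jp^2=7$ or $m^2-4jp^2=57$. Each of these equations of Pell type has $O(\log x)$ integer solutions with $0<m\leq3x$. When $t=5$, each prime $p\leq x$ gives $O(1)$ lengths $n<3p$ with $p^2\mid F_5(n)$, by Lemma \ref{Lm1}.
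\end{proof}

\begin{example}
The length $n=26$, which needed separate treatment for $t=3$ in \cite{Wang}, comes from $27^2-2\cdot19^2=7$. The ranges $n\leq33$ and $n\leq19$ of \cite[Theorem 3]{Wang} end just before admissible lengths, since $B_K^{34}(3)=5\cdot7^2\cdot29$ divides $34!$ and $B_K^{20}(4)=2^4\cdot7^2\cdot11$ divides $20!$.
\end{example}

We now put these results together.

\begin{theorem}
\label{Thm2}
There is a constant $c>0$ such that, as $x\to\infty$, we have $D_2(x)=x-(1+o(1))x/\log x$ and
\begin{align*}
(0.095-o(1))x\leq D_3(x)&\leq(0.4676+o(1))x,\\
cx\leq D_4(x)&\leq(1/2+o(1))x,\\
cx^{1/6}\leq D_5(x)&\leq(1/3+o(1))x.
\end{align*}
\end{theorem}
\begin{proof}
When $t=2$, use Lemma \ref{Lm8} and the prime number theorem.

When $t=3$, put $m=n+1$. Every admissible $n$ satisfies $P(m^2-7)\leq2m$. Conversely, suppose that $x/\log x<n\leq x$, that $P(m^2-7)\leq2m$, and that $n$ is not admissible. By Lemma \ref{Lm5}, $m(m^2-7)$ has a prime factor in $(x/\log^3x,3x]$ when $x$ is large. The number of such $n$ is at most
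\begin{equation*}
\sum_{x/\log^3x<p\leq3x}3\Big(\frac xp+1\Big)=O\Big(\frac{x\log\log x}{\log x}\Big).
\end{equation*}
So $D_3(x)$ differs by $o(x)$ from the number of $m\leq x$ with $P(m^2-7)\leq2m$, and Lemma \ref{Lm3} gives both bounds.

When $t=4$, the lower bound follows from Proposition \ref{Prp3} and Lemma \ref{Lm5}. When $t=5$, it follows from Example \ref{Ex1}. For the two upper bounds, apply $(\ref{eq1})$ to $F_t$ with $y=2X$ and $d=\deg F_t$. The sum is $(d-1)X\log X+O(X)$. An admissible length contributes $0$ to it, and any other length contributes at most $d\log X+O(1)$. Thus at most $(1/d+o(1))X$ lengths in $(X,2X]$ are admissible. Summing over dyadic intervals completes the proof.
\end{proof}

The lengths found in Section \ref{sec3} also withstand the test of Proposition \ref{Prp2} for all large subgroups.

\begin{theorem}
\label{Thm3}
There is $\theta<1$ such that $D_{t,\theta}(x)\gg x$ for $t=2,3,4$, and $D_{5,\theta}(x)\gg x^{1/6}$. Moreover, for every $\theta\in(0,1)$ there is $\kappa>0$ such that $D_{t,\theta}(x)\gg x^{\kappa}$ for $t=2,3,4$.
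\end{theorem}
\begin{proof}
Fix $0<\theta_0<\theta<1$. By Propositions \ref{Prp3} and \ref{Prp4} and Theorem \ref{Thm1}, it suffices to show that every large $n$ with $P(B_K^n(t))\leq n^{\theta_0}$ is $(t,\theta)$-admissible. Put $d=\lfloor n^\theta\rfloor$. By Lemma \ref{Lm5}, $B_K^n(t)$ divides $(d-1)!$, and hence $n!$. Let $H$ be a subgroup with $|H|\geq n^{\theta n}>d^{n-1}$. By Lemma \ref{Lm4}, $H$ has an alternating composition factor of degree at least $d+1$. So $|H|$ is a multiple of $(d+1)!/2=\binom{d+1}{2}(d-1)!$, and therefore of $B_K^n(t)$.
\end{proof}

At a $(t,\theta)$-admissible length, Proposition \ref{Prp2} can exclude a perfect code only through a matrix with more than $n!/n^{\theta n}=n^{(1-\theta-o(1))n}$ rows.

\section{Conclusion}
\label{sec5}
We studied how far the sphere-packing condition can go in excluding perfect codes under the Kendall $\tau$-metric at the radii considered in \cite{Wang}. It leaves almost all lengths undecided for $t=2$, a positive proportion for $t=3,4$, and $\gg x^{1/6}$ lengths up to $x$ for $t=5$. Lower bounds of these orders persist when every subgroup of order at least $n^{\theta n}$ may be used, for a suitable $\theta<1$. These are limits of the two tests, and we do not claim that perfect codes exist at these lengths.

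Two questions remain. We expect the $5$-admissible lengths to have positive density, and our lower bound is far from this. We have also proved nothing for $t\geq6$. A conjecture of Schinzel (see \cite{Cung}) says that, for every nonconstant integer polynomial $F$ and every $\varepsilon>0$, we have $P(F(n))<n^\varepsilon$ infinitely often. Since $B_K^n(t)$ is a polynomial in $n$ for $n\geq t$, this would give infinitely many admissible lengths at every radius.

\end{document}
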